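\documentclass[letterpaper, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\mc{\mathcal}
\def\expt{\mathbb{E}}
\def\prob{\mathbb{P}}
\newcommand\bit[1]{\textit{\textbf{#1}}}
\newcommand\oprocend{\hfill$\square$}

\title{On the Price of Intermittent Communication in Cooperative Multiarmed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the regret of a network of agents in a Gaussian multiarmed bandit (MAB) problem depends on how often they communicate, when the horizon $T$ is unknown and the communication schedule is deterministic. With $\beta\ln\ln T$ rounds on a connected graph, every consistent policy has group regret, in the limit superior, at least $\Gamma(e^{-1/\beta})$ times that of a fusion center. Here $\Gamma$ is the value of a linear program in the graph distances. The bound allows unlimited messages, yet running consensus approaches it arbitrarily closely once the exploration budget is averaged along with the data. For every deterministic schedule we also characterize, up to closure, the attainable leading constants of the individual regrets. For the original cooperative UCB algorithm on doubly exponential schedules, we show that the decay centrality of an agent gives the exact growth exponent of its regret.
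\end{abstract}

\section{Introduction}

A group that pools its observations can share the cost of exploring an uncertain environment. Pooling requires communication, which in many natural and engineered networks is available only now and then. News from a distant agent is then old when it arrives, and the benefit of cooperation depends jointly on the network and on the communication frequency.

The multiarmed bandit (MAB) problem makes this benefit measurable. Lai and Robbins~\cite{LR} found the least logarithmic regret of a single agent, and Anantharam \emph{et al.}~\cite{AVW} treated several plays under central control. Landgren, Srivastava, and Leonard~\cite{LSL} combined the upper confidence bound (UCB) rule~\cite{ACF} with running consensus~\cite{BMM}. Their cooperative UCB algorithm communicates at every step and is within a constant factor of a fusion center. They closed by asking for the performance as a function of the communication frequency. They also sought links between explore-exploit performance and standard network centralities.

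Later work improved the consensus-based bounds under continual communication~\cite{MKR,LSL21}, and obtained near-optimal order of individual regret on graphs with $O(\log T)$ rounds~\cite{BLM}. For a known horizon, Karpov and Zhang~\cite{KZ} found round-regret tradeoffs up to logarithmic factors. If the data may trigger communication, a bounded expected number of messages gives regret of optimal order~\cite{Yang}.

The closest earlier result is due to Liu, Chen, and Zhang~\cite{LCZ}. In their model, all agents exchange their whole histories with one another at prescribed times $t_1<t_2<\cdots$. They showed that the regret of a fusion center must be multiplied by $M/(1+(M-1)\alpha)$, where $M$ is the number of agents and $\alpha=\liminf_s \ln t_{s-1}/\ln t_s$, and they attained this factor for Bernoulli rewards. Their model is that of a complete graph with lossless messages.

Here we treat arbitrary graphs, and our agents only average. It is not evident that averaging can be optimal: on a cycle, $s$ rounds of forwarding carry a sample a distance $s$, whereas $s$ rounds of averaging leave most of its weight within a distance of order $\sqrt s$. All our results concern Gaussian rewards with known variance and distinct means, deterministic schedules, and the limit $T\to\infty$ with the graph and the arms fixed. We make three contributions.

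First, we prove a lower bound for all consistent policies. With $\beta\ln\ln T$ rounds, however they are placed, the factor lost to a fusion center is at least $\Gamma(e^{-1/\beta})$, where
\begin{equation}\label{eq:Gamma}
\Gamma(\alpha)=\min_{\mathbf w\ge 0}\Big\{\sum_j w_j \;\Big|\; \sum_j \alpha^{d(j,k)}w_j\ge 1 \ \ \forall k\Big\}
\end{equation}
and $d$ is the graph distance.

Second, we show that running consensus matches this bound up to an arbitrarily small slack. More generally, on any schedule it matches in this sense every vector of individual regret constants that a consistent policy can attain. The main tool is a deviation bound that follows the evidence through the entire past of an agent and involves no eigenvalues.

Third, we find the regret exponent of each agent when the algorithm of~\cite{LSL} is run on a doubly exponential schedule. The exponent is an explicit function of the agent's decay centrality.

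Section~\ref{sec:background} sets up the model, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:est} studies estimation by intermittent consensus. Section~\ref{sec:decision} presents the algorithm and proves its optimality. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:final} discusses what remains open.

\section{Background}\label{sec:background}

This section describes the decision problem, the schedules, and the information that a schedule delivers. We use the convention $\ln 0=0$.

\subsection{The Cooperative MAB Problem}

There are $M\ge2$ agents on a connected undirected graph $\mc G$, and $N\ge 2$ arms. At each time $t=1,2,\dots$ every agent selects an arm. Each selection of arm $i$ yields an independent $\mc N(m_i,\sigma^2)$ reward, with $\sigma$ known. An \emph{instance} is a vector $\mathbf m$ of distinct means. Let $i^*$ be its best arm, and for $i\ne i^*$ put
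\[
\Delta_i=m_{i^*}-m_i,\quad K_i=\frac{2\sigma^2}{\Delta_i^2},\quad c^*=\sum_{i\ne i^*}\Delta_iK_i .
\]
Let $n_i^k(T)$ count the selections of arm $i$ by agent $k$ up to time $T$. The regret of agent $k$ is $R^k(T)=\sum_{i\ne i^*}\Delta_i\expt[n_i^k(T)]$, and the group regret is $R(T)=\sum_kR^k(T)$. The optimal regret of a fusion center is asymptotic to $c^*\ln T$.

\subsection{Communication Schedules}

A \emph{schedule} is a deterministic infinite sequence of times $1\le t_1<t_2<\cdots$ and spanning subgraphs $\mc G_1,\mc G_2,\dots$ of $\mc G$. Round $s$ takes place after the rewards of time $t_s$. In it, neighbors in $\mc G_s$ exchange messages simultaneously. There is no other communication. We set $t_s=0$ for $s\le 0$, and let $\rho(t)$ be the number of rounds up to and including time $t$.

A schedule is \emph{sparse} if $\rho(t)=O((\ln t)^{1/8})$. For $\alpha\in(0,1)$, it is \emph{$\alpha$-regular} if $\mc G_s=\mc G$ for all $s$ and $\ln t_{s-1}/\ln t_s\to\alpha$. An $\alpha$-regular schedule has $\rho(t)\sim\ln\ln t/\ln(1/\alpha)$, so it is sparse.

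A \emph{policy} may use unlimited messages, shared randomness, and knowledge of the graph and the schedule. It does not know the horizon. It is \emph{consistent} if $R(T)=o(T^x)$ for every $x>0$ and every instance.

\subsection{Information Cones}

The \emph{cell} $(j,a)$, $a\ge1$, consists of the selections of agent $j$ at times in $(t_{a-1},t_a]$. It is a \emph{predecessor} of $(l,a+1)$ if $l=j$ or if $l$ and $j$ are neighbors in $\mc G_a$.

Whenever a time $t$ is fixed, we write $s=\rho(t)+1$ and $t_a'=\min\{t_a,t\}$, and we cut all cells off at time $t$. The \emph{cone} $\mc C_k(t)$ is the smallest set of cells that contains $(k,s)$ and all predecessors of its members. Define
\[
\tau_{jk}(t)=\max\{t_a'\mid (j,a)\in\mc C_k(t)\},
\]
with value $0$ if there is no such cell. For $1\le u\le t$, we have $\tau_{jk}(t)\ge u$ exactly when the rounds held in $[u,t]$ can carry a message from $j$ to $k$. In particular $\tau_{kk}(t)=t$, and
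\begin{equation}\label{eq:tau}
\tau_{jk}(t)\le t'_{s-d(j,k)},
\end{equation}
with equality if every round uses all of $\mc G$.

For weights $\mathbf w\in[0,\infty)^M$ let
\begin{equation}\label{eq:theta}
B_k(t)=\sum_jw_j\ln\tau_{jk}(t),\quad
\theta_k(\mathbf w)=\liminf_{t\to\infty}\frac{B_k(t)}{\ln t}.
\end{equation}
Between two rounds the ratio is smallest at $t=t_s-1$. On an $\alpha$-regular schedule, therefore,
\begin{equation}\label{eq:theta-regular}
\theta_k(\mathbf w)=\sum_j\alpha^{d(j,k)}w_j .
\end{equation}

\section{Limits on Cooperative Decision-Making}\label{sec:lower}

In this section we bound the regret of every consistent policy from below. The first statement applies the change of measure of~\cite{LR} to a cone, as was done for the complete graph in~\cite{LCZ}. The second combines the resulting constraints over all agents and all rounds.

\begin{theorem}[\bit{Lower Bound}]\label{thm:lower}
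Fix a schedule, a consistent policy, and an instance.
\begin{enumerate}
\item[(i)] For every agent $k$,
\[
\liminf_{t\to\infty}\frac{1}{\ln t}\sum_jR^j(\tau_{jk}(t))\ge c^* .
\]
\item[(ii)] If $\liminf_T\rho(T)/\ln\ln T\le\beta$, where $0<\beta<\infty$, then
\[
\limsup_{T\to\infty}\frac{R(T)}{\ln T}\ge\Gamma(e^{-1/\beta})\,c^* .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $i\ne i^*$. Let $\mathbf m'$ be obtained from $\mathbf m$ by raising $m_i$ by $h>\Delta_i$, and let $\prob$ and $\prob'$ be the corresponding laws. List the rewards in $\mc C_k(t)$ in order of time. The cone is closed under predecessors, so each selection in it is a function of the random seed of the policy and of earlier rewards in the list. Hence, for any policy, the log-likelihood ratio of $\prob$ to $\prob'$ for the seed and the list is
\begin{equation}\label{eq:llr}
\Lambda=\sum\Big(\frac{h^2}{2\sigma^2}-\frac{h(r-m_i)}{\sigma^2}\Big),
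\end{equation}
where the sum is over the rewards $r$ from arm $i$ in the cone.

The event $F=\{n_i^k(t)\le t/2\}$ is determined by the seed and the list. The data-processing inequality, used as in~\cite{GMS}, gives
\begin{multline*}
\frac{h^2}{2\sigma^2}\sum_j\expt[n_i^j(\tau_{jk}(t))]=\expt[\Lambda]\\
\ge\prob(F)\ln\frac1{\prob'(F)}-\ln2 .
\end{multline*}
By consistency and Markov's inequality, $\prob(F)\to1$ and $\prob'(F)\le t^{-1+o(1)}$. Divide by $\ln t$, let $t\to\infty$, and then let $h\downarrow\Delta_i$. Multiplying by $\Delta_i$ and summing over $i$ proves (i).

For (ii), let $\alpha=e^{-1/\beta}$ and fix $x\in(\alpha,1)$. Since $1/\ln(1/x)>\beta$, there are arbitrarily large $T$ with $\ln T\ge x^{-\rho(T)}$. For such $T$ and $s=\rho(T)+1$ we have $t_s>T$, and so $x^s\ln t_s\ge x$. Thus
\[
V_S=\sum_{s=1}^Sx^s\ln t_s\to\infty .
\]
Define $v_j=(c^*V_S)^{-1}\sum_{s=1}^Sx^sR^j(t_s)$. Statement (i) at $t=t_s-1$, together with~\eqref{eq:tau}, yields
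\[
\sum_jR^j(t_{s-d(j,k)})\ge(1-o(1))\,c^*\ln t_s .
\]
Shifting the summation index, we find for each $k$, as $S\to\infty$,
\begin{align*}
\sum_jx^{d(j,k)}v_j&\ge\frac1{c^*V_S}\sum_{s=1}^Sx^s\sum_jR^j(t_{s-d(j,k)})\\
&\ge1-o(1).
\end{align*}
Hence $\sum_jv_j\ge(1-o(1))\Gamma(x)$. On the other hand, $V_S\to\infty$ implies
\[
\limsup_{S\to\infty}\sum_jv_j\le\limsup_{s\to\infty}\frac{R(t_s)}{c^*\ln t_s}.
\]
Finally, a vector that is feasible in~\eqref{eq:Gamma} for $x$ becomes feasible for $\alpha$ when multiplied by $(x/\alpha)^M$. So $\Gamma(x)\ge(\alpha/x)^M\Gamma(\alpha)$, and we let $x\downarrow\alpha$.
\end{proof}

\section{Cooperative Estimation with Intermittent Consensus}\label{sec:est}

In this section the schedule is sparse. We adapt the estimator of~\cite{LSL} to it and relate the errors of different agents to one another.

\subsection{Intermittent Estimation Algorithm}

Let $L_a$ be the Laplacian of $\mc G_a$, let $d_{\max}$ be the largest degree in $\mc G$, and fix $\kappa\in(0,1)$. The matrix
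\[
P_a=\mc I_M-\frac{\kappa}{d_{\max}}L_a
\]
is doubly stochastic. Its entry $(l,j)$ is at least $p=\min\{1-\kappa,\kappa/d_{\max}\}$ if $(j,a)$ is a predecessor of $(l,a+1)$, and is zero otherwise. Put $P(t)=P_a$ if $t=t_a$, and $P(t)=\mc I_M$ at all other times.

Let $\xi_i^k(t)$ indicate that agent $k$ selects arm $i$ at time $t$, and let $r^k(t)$ be its reward. Starting from zero, the agents update
\begin{align}
\hat{\mathbf n}_i(t)&=P(t)\big(\hat{\mathbf n}_i(t-1)+\boldsymbol\xi_i(t)\big),\label{eq:nhat}\\
\hat{\mathbf s}_i(t)&=P(t)\big(\hat{\mathbf s}_i(t-1)+\mathbf r(t)\circ\boldsymbol\xi_i(t)\big),\label{eq:shat}
\end{align}
where $\circ$ is the entrywise product. Agent $k$ estimates $m_i$ by $\hat\mu_i^k=\hat s_i^k/\hat n_i^k$. As initialization, every agent selects arm $t$ at each time $t\le N$, so that $\hat n_i^k(t)\ge1$ for $t\ge N$.

\subsection{Analysis of the Intermittent Estimation Algorithm}

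Fix $t\ge N$. For an array $f$ indexed by the cells $(j,a)$ with $a\le s$, define its \emph{consensus image} $\bar f$ by
\begin{equation}\label{eq:image}
\bar f_{l,1}=f_{l,1},\quad \bar f_{l,a+1}=f_{l,a+1}+\sum_j(P_a)_{lj}\bar f_{j,a}.
\end{equation}
Each $\bar f_{l,a}$ is a combination of entries of $f$ with coefficients in $[0,1]$. In $\bar f_{k,s}$, every cell of $\mc C_k(t)$ has coefficient at least $p^s$. If $f$ counts the selections of arm $i$ in each cell up to a time $u\le t$, then $\hat n_i^j(u)=\bar f_{j,\rho(u)+1}$.

We generate the rewards from independent standard Gaussian random walks $S^{i,j,a}$, one for each arm and cell. The first $n$ rewards from arm $i$ in cell $(j,a)$ sum to $nm_i+\sigma S_n^{i,j,a}$. This does not change the law of the process. Define
\[
\chi^i_{j,a}=\max_{1\le n\le t}\frac{(S_n^{i,j,a})^2}{2n},\qquad
X(t)=\sum_{i,j}\sum_{a\le s}\chi^i_{j,a}.
\]
The variables $\chi^i_{j,a}$ are independent and do not depend on how arms are selected.

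\begin{proposition}[\bit{Propagation of Evidence}]\label{prop:est}
On a sparse schedule the following statements hold.
\begin{enumerate}
\item[(i)] For every arm $i$, agent $j$, and $N\le u\le t$,
\[
\frac{\hat n_i^j(u)\,(\hat\mu_i^j(u)-m_i)^2}{2\sigma^2}\le\bar\chi^i_{j,\rho(u)+1}\le X(t).
\]
\item[(ii)] For each cone $\mc C=\mc C_k(t)$ there are $\lambda_{j,a}\in[0,1]$ such that every array $f$ satisfies
\[
\sum_{(j,a)\in\mc C}f_{j,a}=\sum_{(j,a)\in\mc C}\lambda_{j,a}\bar f_{j,a}.
\]
\item[(iii)] Let $\nu\in(0,1)$. For all large $t$ and all real $x$, the sum $Y$ of any deterministic subset of the terms of $X(t)$ satisfies
\[
\prob(Y\ge x)\le\exp\big(-\nu x+(\ln t)^{1/6}\big).
\]
Moreover, $\expt[X(t)]=o(\ln t)$, and almost surely $X(t)\le(\ln t)^{1/4}$ for all large $t$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), let $z$ range over the cells. Let $c_z$ be the coefficient of $z$ in the image at $(j,\rho(u)+1)$, and let $n_z$ count the selections of arm $i$ in $z$ up to time $u$. By the Cauchy--Schwarz inequality,
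\begin{align*}
|\hat s_i^j(u)-m_i\hat n_i^j(u)|&\le\sigma\sum_zc_z\sqrt{2n_z\chi^i_z}\\
&\le\sigma\Big(2\sum_zc_zn_z\sum_zc_z\chi_z^i\Big)^{1/2}.
\end{align*}
The last two sums are $\hat n_i^j(u)$ and $\bar\chi^i_{j,\rho(u)+1}$. This proves the first inequality, and the second holds because $c_z\le1$.

For (ii), solve~\eqref{eq:image} for $f$ and sum over $\mc C$. Every predecessor of a cell of $\mc C$ lies in $\mc C$, so the identity holds with
\[
\lambda_{j,a}=1-\sum_{l:\,(l,a+1)\in\mc C}(P_a)_{lj}.
\]
These numbers lie in $[0,1]$ because the columns of $P_a$ sum to one.

For (iii) we use the peeling device of~\cite{GM}. Choose $q>1$ with $\nu q<1$. On each block $q^l\le n<q^{l+1}$, Doob's maximal inequality bounds the probability that $S_n^2>2nx$ for some $n$ by $2e^{-x/q}$. Hence, for $x>0$,
\[
\prob(\chi^i_{j,a}>x)\le2\Big(1+\frac{\ln t}{\ln q}\Big)e^{-x/q},
\]
and $\expt[\exp(\nu\chi^i_{j,a})]\le C_\nu\ln t$ for a constant $C_\nu$. The sum $Y$ has at most $NMs=O((\ln t)^{1/8})$ independent terms. So $\expt[e^{\nu Y}]\le\exp((\ln t)^{1/6})$ for large $t$. Markov's inequality gives the tail bound, and Jensen's inequality gives the bound on the mean.

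The probabilities that $X(t)\ge\frac12(\ln t)^{1/4}$ are summable along $t=2^l$. Since $X$ is nondecreasing, the Borel--Cantelli lemma proves the last claim.
\end{proof}

\section{Cooperative Decision-Making with Intermittent Consensus}\label{sec:decision}

We now add one scalar running consensus to the algorithm of~\cite{LSL}, compute the regret of every agent, and compare the result with Theorem~\ref{thm:lower}.

\subsection{Budgeted Cooperative UCB Algorithm}

Agent $k$ is given a weight $w_k>0$ and a constant $\epsilon^k\ge0$, which may be zero. By time $t$ it has generated an exploration budget $w_k\ln t$. The budget is averaged in the same way as the data: $\hat{\mathbf b}(0)=0$ and
\begin{equation}\label{eq:bhat}
\hat{\mathbf b}(t)=P(t)\big(\hat{\mathbf b}(t-1)+(\ln t-\ln(t-1))\,\mathbf w\big).
\end{equation}
Thus $w_{\min}\ln t\le\hat b^k(t)\le w_{\max}\ln t$. For $t\ge N$, agent $k$ selects at time $t+1$ an arm that maximizes
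\begin{equation}\label{eq:index}
Q_i^k(t)=\hat\mu_i^k(t)+\frac{\sigma}{\hat n_i^k(t)}\sqrt{2\hat b^k(t)\big(\hat n_i^k(t)+\epsilon^k\big)} ,
\end{equation}
with ties broken by a fixed rule. A message consists of $2N+1$ real numbers.

The cooperative UCB algorithm of~\cite{LSL} has parameters $\gamma>1$ and $G(\eta)=1-\eta^2/16>0$, and nodal constants $\epsilon_c^k$. Its index is the special case of~\eqref{eq:index} with
\begin{equation}\label{eq:original}
w_k=\frac{\gamma}{G(\eta)M},\qquad\epsilon^k=\epsilon_c^k .
\end{equation}

\subsection{Regret Analysis of the Budgeted Algorithm}

In this subsection the schedule is sparse. The letter $C$ denotes constants that do not depend on time and may change from line to line.

Let $N\le u\le t$, and abbreviate $\hat n=\hat n_i^j(u)$, $\hat b=\hat b^j(u)$, and $X=X(t)$. Proposition~\ref{prop:est}(i) gives
\begin{align}
Q_i^j(u)-m_i&\ge\sigma\sqrt{2/\hat n}\,\big(\sqrt{\hat b}-\sqrt X\big),\label{eq:Qlow}\\
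Q_i^j(u)-m_i&\le\frac{\sigma\sqrt{2(\hat n+\epsilon^j)}}{\hat n}\big(\sqrt{\hat b}+\sqrt X\big).\label{eq:Qup}
\end{align}
Since $\hat n^2/(\hat n+\epsilon^j)\ge\hat n-\epsilon^j$, it follows for $x>0$ that
\begin{equation}\label{eq:cap}
Q_i^j(u)\ge m_i+x\ \Rightarrow\ \hat n\le\epsilon^j+\frac{2\sigma^2}{x^2}\big(\sqrt{\hat b}+\sqrt X\big)^2 .
\end{equation}

Let $\delta=\frac12\min_{i\ne i^*}\Delta_i$. Agent $j$ is \emph{misled} at time $u\ge N$ if $Q_{i^*}^j(u)<m_{i^*}-\delta$. Its selection at time $u+1$ is \emph{ordinary} if it is part of the initialization or if $j$ is not misled at time $u$.

\begin{proposition}[\bit{Ordinary Selections}]\label{prop:ordinary}
Up to any time $t\ge N$, the agents make at most $C(X(t)+\ln t)$ ordinary selections of suboptimal arms.
\end{proposition}

\begin{proof}
After initialization, an ordinary selection of $i\ne i^*$ requires $Q_i^j(u)\ge m_i+\delta$. By~\eqref{eq:cap}, every ordinary selection of $i$ is therefore made with $\hat n_i^j(u)\le U$, where $U=C(X(t)+\ln t)$.

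Run~\eqref{eq:nhat} with only the ordinary selections as input, and call the result $\tilde{\mathbf n}$. Since $\tilde{\mathbf n}\le\hat{\mathbf n}_i$, an entry of $\tilde{\mathbf n}$ is incremented only when it is at most $U$. Averaging does not increase the largest entry, so all entries remain at most $U+1$. Averaging also preserves the sum of the entries, which is the number of ordinary selections of $i$. That number is thus at most $M(U+1)$.
\end{proof}

The next theorem is the main step. An agent can be misled only if nobody in its cone has sampled the best arm often. The other agents in the cone must then have been misled too, and Proposition~\ref{prop:est}(ii) adds up the evidence needed to mislead them all.

\begin{theorem}[\bit{Cone Deviation Bound}]\label{thm:cone}
For the budgeted algorithm on a sparse schedule,
\[
\prob(k\text{ is misled at time }t)\le\exp\big(-B_k(t)+o(\ln t)\big).
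\]
\end{theorem}

\begin{proof}
Let $W=\sum_jw_j$, so that $B_k(t)\le W\ln t$. By Proposition~\ref{prop:est}(iii) with $\nu=1/2$, the probability that $X(t)>2W\ln t$ obeys the claimed bound. We may therefore assume that $X(t)\le2W\ln t$ and that $k$ is misled at time $t$. Write $\chi=\chi^{i^*}$.

If an agent $j$ is misled at a time $u\le t$, then
\[
m_{i^*}-\hat\mu_{i^*}^j(u)>\delta+\sigma\sqrt{2\hat b^j(u)/\hat n_{i^*}^j(u)} .
\]
Proposition~\ref{prop:est}(i) then gives both
\begin{equation}\label{eq:misled}
\hat n_{i^*}^j(u)\le C\ln t\quad\text{and}\quad\bar\chi_{j,\rho(u)+1}\ge\hat b^j(u).
\end{equation}
Apply the first inequality to agent $k$ at time $t$. Every cell of $\mc C=\mc C_k(t)$ enters $\hat n_{i^*}^k(t)$ with coefficient at least $p^s$, so it contains at most $Cp^{-s}\ln t$ selections of $i^*$. By Proposition~\ref{prop:ordinary}, it contains at most $H=\lceil Cp^{-s}\ln t\rceil$ ordinary selections in all. Put
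\[
\omega=w_{\max}\ln(H+2)=O((\ln t)^{1/8}).
\]

Let $b_{j,a}=w_j(\ln t_a'-\ln t_{a-1})$ be the budget generated in cell $(j,a)$. We show by induction on $a$ that
\begin{equation}\label{eq:induction}
\bar\chi_{j,a}-\bar b_{j,a}\ge-a\omega\quad\text{for all }(j,a)\in\mc C .
\end{equation}

Suppose first that the cell has more than $H$ selections. One of its last $H+1$ selections, say at time $u+1$, is not ordinary. Then $j$ is misled at time $u$, $\rho(u)+1=a$, and $t_a'/u\le H+2$. By~\eqref{eq:misled},
\[
\bar\chi_{j,a}\ge\hat b^j(u)=\bar b_{j,a}-w_j\ln(t_a'/u)\ge\bar b_{j,a}-\omega .
\]

Suppose instead that the cell has at most $H$ selections. Then $b_{j,a}\le\omega$, so $\chi_{j,a}-b_{j,a}\ge-\omega$. This settles the case $a=1$. For $a>1$, the remaining term in~\eqref{eq:image} is an average of $\bar\chi-\bar b$ over predecessors of $(j,a)$. These lie in $\mc C$, so the average is at least $-(a-1)\omega$. This proves~\eqref{eq:induction}.

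The cells of agent $j$ in $\mc C$ cover exactly the times up to $\tau_{jk}(t)$, so $\sum_{\mc C}b_{j,a}=B_k(t)$. Apply Proposition~\ref{prop:est}(ii) to $f=\chi-b$ and use $|\mc C|\le Ms$:
\[
\sum_{\mc C}\chi_{j,a}\ge B_k(t)-Ms^2\omega=B_k(t)-O((\ln t)^{3/8}).
\]
The cone is deterministic. By Proposition~\ref{prop:est}(iii), this event has probability at most $\exp(-\nu B_k(t)+o(\ln t))$ for every $\nu<1$. Since $B_k(t)\le W\ln t$, the theorem follows.
\end{proof}

\begin{theorem}[\bit{Regret of Each Agent}]\label{thm:regret}
Run the budgeted algorithm with positive weights $\mathbf w$ on a sparse schedule. The following hold for every instance and every agent $k$.
\begin{enumerate}
\item[(i)] Almost surely, for each $i\ne i^*$,
\[
n_i^k(T)=w_kK_i\ln T+O((\ln T)^{3/4}).
\]
\item[(ii)] If $\theta_k(\mathbf w)>1$, then $R^k(T)\sim w_kc^*\ln T$.
\item[(iii)] If $\theta_k(\mathbf w)\le1$, then
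\[
\limsup_{T\to\infty}\frac{\ln R^k(T)}{\ln T}=1-\theta_k(\mathbf w).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), fix a sample path on which $X(u)\le(\ln u)^{1/4}$ for all large $u$. In this part, constants may depend on the path. For large $u$ we have $\hat b^j(u)>X(u)$, so~\eqref{eq:Qlow} gives $Q_{i^*}^j(u)\ge m_{i^*}$. Agents are thus misled only finitely often. By Proposition~\ref{prop:ordinary}, they make at most $C\ln u$ suboptimal selections up to time $u$. For large $u$ it follows that $\hat n_{i^*}^j(u)\ge p^{\rho(u)+1}u/2\ge\sqrt u$, and by~\eqref{eq:Qup},
\begin{equation}\label{eq:best}
m_{i^*}\le Q_{i^*}^j(u)\le m_{i^*}+u^{-1/5}.
\end{equation}

Fix $i\ne i^*$ and set $\hat y^j(u)=\hat n_i^j(u)-K_i\hat b^j(u)$. Fix a large $t$ and put $E=C(\ln t)^{5/8}$. We claim that for all $u<t$,
\begin{align}
j\text{ selects }i\text{ at time }u+1\ &\Rightarrow\ \hat y^j(u)\le E,\label{eq:yup}\\
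j\text{ selects }i^*\text{ at time }u+1\ &\Rightarrow\ \hat y^j(u)\ge-E.\label{eq:ylow}
\end{align}
For large $u$ we have $\sqrt{\hat b^j(u)X(u)}\le C(\ln t)^{5/8}$. So~\eqref{eq:yup} follows from~\eqref{eq:best} and~\eqref{eq:cap} with $x=\Delta_i$. In the case of~\eqref{eq:ylow}, inequalities~\eqref{eq:best} and~\eqref{eq:Qlow} give
\[
\hat n_i^j(u)\ge\frac{K_i\big(\sqrt{\hat b^j(u)}-\sqrt{X(u)}\big)^2}{(1+u^{-1/5}/\Delta_i)^2}\ge K_i\hat b^j(u)-E .
\]
Enlarging $C$ covers the finitely many remaining $u$.

Let $y_{j,a}$ be the number of selections of $i$ in cell $(j,a)$ minus $K_ib_{j,a}$. Its image $\bar y_{j,a}$ is the value of $\hat y^j$ at the end of the cell, before averaging. Apart from averaging, $\hat y^j$ increases only when $j$ selects $i$, and then by at most one. Hence~\eqref{eq:yup} gives $\bar y_{j,a}\le E+1$.

For a lower bound, let $H'=\lceil C\ln t\rceil$ bound the number of suboptimal selections up to time $t$, and put $\omega'=K_iw_{\max}\ln(H'+2)$. If a cell has more than $H'$ selections, one of its last $H'+1$ is $i^*$, and~\eqref{eq:ylow} gives $\bar y_{j,a}\ge-E-\omega'$. Otherwise $y_{j,a}\ge-\omega'$. Induction as for~\eqref{eq:induction} yields $\bar y_{j,a}\ge-E-a\omega'$.

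Since $s\omega'=o(E)$, all entries of $\bar y$ are $O(E)$. By~\eqref{eq:image}, so are all entries of $y$. Summing $y_{k,a}$ over $a\le s$ gives $n_i^k(t)-K_iw_k\ln t=O(sE)$, which is (i).

For (ii), let $J(T)$ count the times before $T$ at which $k$ is misled. By Proposition~\ref{prop:ordinary},
\begin{equation}\label{eq:split}
n_i^k(T)\le C\ln T+CX(T)+J(T),
\end{equation}
with $C$ deterministic. If $\theta_k>1$, Theorem~\ref{thm:cone} shows that $\expt[J(T)]$ is bounded. Thus $n_i^k(T)/\ln T$ is at most a constant plus a nonnegative variable whose mean tends to zero. It is therefore uniformly integrable, and (i) implies (ii).

For (iii), Theorem~\ref{thm:cone} gives $\expt[J(T)]\le T^{1-\theta_k+o(1)}$, and~\eqref{eq:split} gives the upper bound. For the lower bound, call the given instance $\mathbf m'$, its best arm $i$, and its smallest gap $g$. Obtain $\mathbf m$ by lowering $m_i'$ by an amount $h$ so large that $i$ becomes the worst arm. In $\mathbf m$ we have $\Delta_i=h-g$. Let $\Lambda$ and $F$ be as in the proof of Theorem~\ref{thm:lower}.

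Under $\mathbf m$, apply (i) to every agent, and apply the strong law of large numbers to each agent's successive rewards from arm $i$. By~\eqref{eq:llr}, almost surely
\[
\Lambda=\frac{h^2}{(h-g)^2}B_k(t)+o(\ln t),
\]
and $F$ holds for all large $t$. Fix $\zeta>0$ and put $x=h^2B_k(t)/(h-g)^2+\zeta\ln t$. For large $t$,
\[
\prob'(F)\ge e^{-x}\,\prob(F\cap\{\Lambda\le x\})\ge e^{-x}/2 .
\]
Under $\mathbf m'$, therefore, $R^k(t)\ge gte^{-x}/4$. The limit superior in (iii) is thus at least $1-\theta_kh^2/(h-g)^2-\zeta$. Let $\zeta\to0$ and $h\to\infty$.
\end{proof}

Let $D_k(\alpha)=\sum_j\alpha^{d(j,k)}$. This is the \emph{decay centrality}~\cite{Jackson} of agent $k$, with the agent itself included in the sum. Substituting~\eqref{eq:original} into~\eqref{eq:theta-regular} gives the following.

\begin{corollary}[\bit{Regret of Cooperative UCB}]\label{cor:original}
Run the algorithm of~\cite{LSL} with $\kappa\in(0,1)$, averaging only in the rounds of an $\alpha$-regular schedule. Put
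\[
\theta_k=\frac{\gamma D_k(\alpha)}{G(\eta)M}.
\]
On every instance, $R^k(T)\sim\gamma c^*\ln T/(G(\eta)M)$ if $\theta_k>1$. Otherwise $\limsup_T\ln R^k(T)/\ln T=1-\theta_k$.
\end{corollary}

\begin{remark}[\bit{Explore-Exploit Centrality}]
On these schedules a standard centrality orders the regret exponents of the agents, in the same way on every instance. The constants $\epsilon_c^k$ and the step size $\kappa$ do not affect the exponents. Since $D_k(\alpha)<M$, the condition $\gamma>1$ no longer guarantees logarithmic regret. \oprocend
\end{remark}

\subsection{Optimality of Running Consensus}

We now drop the assumption of sparsity. A \emph{subschedule} is obtained by leaving some rounds unused.

\begin{theorem}[\bit{Regret-Communication Tradeoff}]\label{thm:main}
\mbox{}
\begin{enumerate}
\item[(i)] Fix any schedule and $\mathbf w\in[0,\infty)^M$. Suppose that $\theta_k(\mathbf w)\ge1$ for all $k$. Then for every $\zeta>0$ the budgeted algorithm with weights $w_k+\zeta$, run on a suitable subschedule, satisfies
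\[
R^k(T)\sim(w_k+\zeta)\,c^*\ln T
\]
for all agents and all instances. If instead $\theta_k(\mathbf w)<1$ for some $k$, then there is no consistent policy and instance with $\limsup_TR^j(T)/\ln T\le w_jc^*$ for all $j$.
\item[(ii)] Let $0<\beta<\infty$. On every instance,
\[
\inf\,\limsup_{T\to\infty}\frac{R(T)}{c^*\ln T}=\Gamma(e^{-1/\beta}),
\]
where the infimum is over all schedules with $\limsup_T\rho(T)/\ln\ln T\le\beta$ and all consistent policies. The budgeted algorithm approaches it on every $e^{-1/\beta}$-regular schedule, with weights that do not depend on the instance.
\end{enumerate}
\end{theorem}

\begin{proof}
We first construct a sparse subschedule with the same functions $\theta_k$. Let $u_l=\lceil\exp(l^8)\rceil$ for $l\ge0$, and divide time into windows $[u_l,u_{l+1})$. Within a window, track for each agent $j$ the set of agents that a message from $j$ can have reached since the window began. Keep the first round of the window, if there is one, and every round that enlarges one of these sets. At most $M^2$ rounds are kept per window, so the subschedule is sparse.

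Discarding the other rounds changes none of the tracked sets at any time. By composing over windows, a message that starts at a time $u_l$ reaches the same agents by time $t$ in both schedules. If $\tau_{jk}(t)\in[u_l,u_{l+1})$ in the original schedule, its new value is therefore at least $u_l$. Its logarithm falls by at most $\ln u_{l+1}-\ln u_l=O((\ln t)^{7/8})$, and $\theta_k$ is unchanged.

Since $\tau_{kk}(t)=t$, adding $\zeta$ to every weight raises each $\theta_k$ by at least $\zeta$. The first claim of (i) now follows from Theorem~\ref{thm:regret}(ii). For the second claim, the stated bounds would give
\[
\sum_jR^j(\tau_{jk}(t))\le c^*B_k(t)+o(\ln t),
\]
which contradicts Theorem~\ref{thm:lower}(i) when $\theta_k(\mathbf w)<1$.

In (ii), the lower bound is Theorem~\ref{thm:lower}(ii). For the upper bound, take an $e^{-1/\beta}$-regular schedule, such as $t_s=s+\lfloor\exp(e^{s/\beta})\rfloor$. It has $\rho(T)\sim\beta\ln\ln T$. Let $\mathbf w$ be a minimizer in~\eqref{eq:Gamma}, and use the weights $w_k+\zeta$. By~\eqref{eq:theta-regular} and Theorem~\ref{thm:regret}(ii),
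\[
R(T)\sim\big(\Gamma(e^{-1/\beta})+M\zeta\big)c^*\ln T .
\]
Letting $\zeta\to0$ completes the proof.
\end{proof}

\section{Illustrations}\label{sec:examples}

In this section we evaluate the tradeoff on several graphs. Let $Z$ be the symmetric matrix with entries $\alpha^{d(j,k)}$. If $Z\mathbf w=\mathbf 1$ has a solution $\mathbf w\ge0$, that solution is optimal in~\eqref{eq:Gamma}, because every feasible $\mathbf v$ satisfies $\mathbf 1^\top\mathbf v=\mathbf w^\top Z\mathbf v\ge\mathbf w^\top\mathbf 1$. In this case $\Gamma(\alpha)$ is the magnitude of the graph~\cite{Leinster} at $\alpha$. For every graph, $\Gamma(1/2)$ is twice the fractional porous exponential domination number of~\cite{HJR}.

\begin{example}[\bit{Symmetric Graphs and Stars}]
On a vertex-transitive graph, equal weights solve $Z\mathbf w=\mathbf 1$, so $\Gamma(\alpha)=M/D_k(\alpha)$. The complete graph gives $M/(1+(M-1)\alpha)$, the factor found in~\cite{LCZ}. The $n$-dimensional hypercube gives $(2/(1+\alpha))^n$. For the cycle, $\Gamma(\alpha)\sim M(1-\alpha)/(1+\alpha)$ as $M\to\infty$.

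On a star with $M\ge2+1/\alpha$ agents, $\Gamma(\alpha)=1/\alpha$. Weight $1/\alpha$ on the hub alone is feasible. Conversely, in the average of the constraints of the leaves, the hub has coefficient $\alpha$ and each leaf has coefficient $(1+(M-2)\alpha^2)/(M-1)\le\alpha$. Equal weights must instead total at least $M/(1+\alpha+(M-2)\alpha^2)$, which tends to $1/\alpha^2$. So the original algorithm cannot be made optimal on large stars by tuning $\gamma$.
\end{example}

\begin{example}[\bit{The Four-Agent Network}]
The fixed graph in~\cite{LSL} is a triangle on agents $1,2,3$, with agent $4$ attached to agent $3$. Let $t_s=2^{2^s}$, so that $\alpha=1/2$. The decay centralities are $9/4$, $9/4$, $5/2$, and $2$. Take $\gamma/G(\eta)=5/3$. By Corollary~\ref{cor:original}, agent $3$ has logarithmic regret, agents $1$ and $2$ have regret exponent $1/16$, and agent $4$ has exponent $1/6$.

The weights $(1/2,1/2,1/6,2/3)$ solve $Z\mathbf w=\mathbf 1$. With slightly larger weights every agent has logarithmic regret, and the group approaches the optimal factor $11/6$.
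\end{example}

\begin{example}[\bit{Comparison with a Variance Bound}]
The deviation bound in~\cite{LSL} rests on the variance of one agent's estimate. To compare that approach with Theorem~\ref{thm:cone}, take an $\alpha$-regular schedule, $\alpha=e^{-1/\beta}$, with consensus matrix $P$ and equal weights $w$. Suppose that every agent samples an arm nonadaptively, with the same count proportional to $\ln t$. Just before a late round, a fraction $(1-\alpha)\alpha^l$ of the samples has been averaged $l$ times. The variance of $\hat\mu^k$ is then asymptotic to $v\sigma^2/\hat n^k$, where
\[
v=(1-\alpha)\sum_{l\ge0}\alpha^l(P^{2l})_{kk}.
\]
With this variance, the index falls below the mean with probability $t^{-w/v+o(1)}$. Theorem~\ref{thm:cone} gives the exponent $wD_k(\alpha)$ for the event that the algorithm is misled. On the cycle, in the limit $M\to\infty$, $(P^{2l})_{kk}$ is of order $(1+l)^{-1/2}$. For large $\beta$, therefore, $1/v$ is of order $\sqrt\beta$, while $D_k(\alpha)$ is of order $\beta$. An index calibrated by this variance explores more than necessary by a factor of order $\sqrt\beta$.
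\end{example}

\section{Final Remarks}\label{sec:final}

For Gaussian rewards and deterministic schedules, we have answered the question of~\cite{LSL} about communication frequency at the level of leading constants. The best factor attainable with $\beta\ln\ln T$ rounds is $\Gamma(e^{-1/\beta})$, in the sense of an infimum. It tends to $M$ as $\beta\to0$ and to $1$ as $\beta\to\infty$. Running consensus approaches it on every connected graph, so richer messages cannot improve the constant.

Three questions remain. Our estimates are asymptotic and their error terms decay slowly, so useful finite-time versions would need a finer analysis. On the boundary $\theta_k=1$ we show only that the regret is $T^{o(1)}$. Finally, our lower bound does not cover schedules that are random or that depend on the rewards, and we do not determine the tradeoff on general graphs in those settings.

\end{document}
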